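# Gaussian One-Armed Bandit and the Exact Order of the Cost of Batch Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax risk of the Gaussian one-armed bandit when $N$ data items are processed in at most $K$ batches whose sizes may depend on earlier results. For close distributions, the risk of one-by-one processing divided by $N^{1/2}$ is known to have a limit. We determine the distance of the batch risk from this limit up to a constant factor, jointly in $N$ and $K$. We do the same for a fixed interval of parameters.

On a fixed interval, the limiting constant is attained if and only if $K-\log_2\ln N\to\infty$. About $2\ln^2N$ batches are necessary and sufficient to come within an additive constant of optimal one-by-one processing, and we find three terms of this number.

## 1. Introduction

A one-armed bandit is a two-armed bandit in which the distribution of income is known for one of the actions. In data processing the actions are two methods, and the better one should be applied to as many of the $N$ items as possible. The income $\zeta_n$ from the $n$-th item has mean $0$ under the first method. Under the second it is Gaussian with unknown mean $m$ and known variance, which can be taken equal to $1$ by scaling [1, Theorem 2.5].

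A *$K$-batch strategy* $\sigma$ processes the data in at most $K$ stages. Before each stage it uses all earlier results, and possibly randomization, to decide how many items each method receives at that stage. The loss function and the minimax risk on a set $\Theta$ are

$$
L_N(\sigma,m)=Nm^+-\mathrm E_{\sigma,m}\sum_{n=1}^N\zeta_n,\qquad R^M_{N,K}(\Theta)=\inf_\sigma\sup_{m\in\Theta}L_N(\sigma,m).
$$

One-by-one processing has the risk $R^M_N=R^M_{N,N}$. We consider the set of close distributions $\Theta_N=\{|m|\le cN^{-1/2}\}$ and the fixed set $\Theta=\{|m|\le m_0\}$.

The Bayesian version of the problem was reduced to optimal stopping in [2, 3]. Our starting point is Kolnogorov's theorem [1, Theorem 3.4], according to which

$$
N^{-1/2}R^M_N(\Theta_N)\to r_c, \tag{1.1}
$$

where $r_c$ is the largest limiting Bayesian risk. The theorem gives no rate. Computations in [1] give a limit of about $0.37$ and an excess of about 3% for 50 equal batches. Adusumilli [4] later characterized the limiting Bayesian risk by a partial differential equation, also for non-Gaussian incomes.

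The effect of batches has been studied in other settings. For bandits with two or more unknown arms, a number of batches of order $\ln\ln N$ is necessary and sufficient for a risk of order $N^{1/2}$ [5, 6]; these results do not concern the constant. For a stopping problem with infinite horizon, Dupuis and Wang [7] showed that a uniform time grid costs an amount proportional to its mesh. Bayraktar and Kravitz [8] proved convergence for quickest detection with a growing number of adaptively placed observations. Bartroff [9] optimized stage sizes for crossing a distant level.

Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function, and put

$$
Q(k)=k^{-5/12}\exp\Big\{-(k/8)^{1/2}-3^{5/3}2^{-5/2}\alpha\,k^{1/6}\Big\}.
$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. We sharpen (1.1) to

$$
N^{-1/2}R^M_{N,K}(\Theta_N)-r_c\asymp Q(K)+N^{-1}. \tag{1.2}
$$

For the fixed set, with $r=\lim_{c\to\infty}r_c$, we prove

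$$
N^{-1/2}R^M_{N,K}(\Theta)-r\asymp Q(K-\log_2\ln N)+N^{-1}. \tag{1.3}
$$

Both estimates hold whenever $N$ and the argument of $Q$ are large enough.

Several ideas are borrowed. Steps adapted to the distance from a boundary come from the walk on spheres [10]. Enclosing a recursion between two Airy-type functions is the method of Elvey Price, Fang and Wallner [11], who used it to count trees. Doubly exponential grids, and the change of measure showing that they are needed, appear in [5, 6].

Section 2 describes the limiting problem. Section 3 constructs the batch sizes. Section 4 gives the matching lower estimate and proves (1.2). Section 5 proves (1.3). Section 6 compares batch and one-by-one processing, and Section 7 contains a discussion.

## 2. Limiting Description and Thresholds of the Bayesian Strategy

Put $w=N^{1/2}m$. Under $\mathrm P_w$ let $X_t=wt+W_t$, where $W$ is a Wiener process. The filtration $\mathcal F_t$ contains an independent uniform variable at time $0$. A *rule* is a stopping time $\tau\le1$, and its loss is

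$$L(\tau,w)=w^+-w\,\mathrm E_w\tau .$$

Let $\mathcal T_K$ consist of the rules $\tau=t_K$, where $0=t_0\le\dots\le t_K\le1$ and each $t_{n+1}$ is $\mathcal F_{t_n}$-measurable. Define

$$r_c=\inf_\tau\sup_{|w|\le c}L(\tau,w),\qquad r(\lambda)=\inf_\tau\int L(\tau,w)\,\lambda(dw).$$

Theorem 4.2 will show that this $r_c$ is the one in (1.1).

For $a,u>0$, the process $W_t+ut$ reaches $-a$ with probability $e^{-2au}$, and $W_t-ut$ reaches it in mean time $a/u$. Stopping at the level $-1$ therefore shows that $r_c\le1$. Below, $C$ and $\gamma$ are large and small positive constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

**Lemma 2.1.** *Every $K$-batch strategy has the loss $N^{1/2}L(\tau,w)$ for some $\tau\in\mathcal T_K$ with values in $N^{-1}\mathbb Z$. For every $\tau\in\mathcal T_{K-1}$, some $K$-batch strategy has loss at most $N^{1/2}(L(\tau,w)+w^-/N)$ for all $w$.*

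*Proof.* Represent the $i$-th income of the second method as $N^{1/2}(X_{i/N}-X_{(i-1)/N})$. Let $Nt_n$ be the number of its applications in the first $n$ batches. Incomes of the first method only provide randomization. This gives the first claim.

For the second, round every $t_n$ up to a multiple of $1/N$. After each batch, fill in the path with an independent Brownian bridge, whose law does not depend on $w$. Give all remaining items to the first method in the last batch. ∎

**Lemma 2.2.** *If $\tau\le T$ and $F(w)=\mathrm E_w\tau$, then $|F'|\le T^{1/2}F$.*

*Proof.* Differentiating the likelihood ratio gives $F'=\mathrm E_w\tau W_\tau$. Hence $F'^2\le \mathrm E_w\tau^2\,\mathrm E_w\tau\le TF^2$. ∎

By a *prior* we mean a compactly supported distribution $\lambda$ that charges both open half-lines. Put

$$\mu_{x,t}(dw)=e^{wx-w^2t/2}\lambda(dw),\qquad g(x,t)=\int w\,d\mu_{x,t},$$

$$v(x,t)=\sup_{\tau\le1-t}\mathrm E\int_0^\tau g(x+W_s,t+s)\,ds=\sup_{\tau\le 1-t}\int wF(w)\,d\mu_{x,t}.$$

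Then $r(\lambda)=\int w^+d\lambda-v(0,0)$. The function $g$ increases in $x$ and has a single zero $x_0(t)$. The function $v$ is continuous, nonnegative and nondecreasing in $x$. A single decision after time $s<1-t$ gives

$$v(x,t)\ge s\,g(x,t)+(1-t-s)\,\mathrm Eg^+(x+W_s,t+s). \tag{2.1}$$

On the other hand, $wF(w)\le wF(0)e^{w\sqrt{1-t}}$ by Lemma 2.2. So for $t<1$ the zero set of $v(\cdot,t)$ is a half-line $(-\infty,b(t)]$, and

$$x_0(t)-\sqrt{1-t}\le b(t)<x_0(t). \tag{2.2}$$

We put $b(1)=x_0(1)$.

We use two standard facts of optimal stopping [12, Chapter I]. The process $v(X_t,t)+\int_0^tg(X_s,s)\,ds$ is a continuous $\mathrm P_0$-supermartingale. From any starting point it is optimal to stop at $\tau_b=\inf\{t:X_t\le b(t)\}\wedge1$.

**Lemma 2.3.** *If $\lambda$ is supported on $[-c_2,c_1]$, then for $s<t$*

$$-\tfrac12c_2(t-s)\le b(t)-b(s)\le\tfrac12c_1(t-s)+\sqrt{1-s}-\sqrt{1-t}.$$

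*Proof.* By (2.2) it suffices to take $t<1$. Let $h=t-s$. The density of $\mu_{x-c_2h/2,t}$ with respect to $\mu_{x,s}$ is at most $1$ for $w>0$ and at least $1$ for $w<0$. Hence $v(x-c_2h/2,t)\le v(x,s)$, which gives the left inequality.

Let $q=\sqrt{(1-t)/(1-s)}$ and $a=(1-q)\sqrt{1-s}$. Brownian scaling turns a rule with horizon $1-s$ and mean duration $F(w)$ into one with horizon $1-t$ and mean duration $q^2F(qw)$. By Lemma 2.2, $we^{aw}F(qw)\ge wF(w)$. On the support of $\lambda$, the factor $e^{hw(c_1-w)/2}$ is at least $1$ for $w>0$ and at most $1$ for $w<0$. Hence $v(x+a+c_1h/2,t)\ge q^2v(x,s)$, which gives the right inequality. ∎

**Lemma 2.4.** *For every rule, $\int L(\tau,w)\,d\lambda-r(\lambda)\ge\mathrm E_0J(\tau)$, where*

$$J(t)=v(X_t,t)+\int_0^t|g(X_s,s)|\,\mathbf 1\{X_s<b(s)\}\,ds .$$

*Proof.* Write the supermartingale above as $v(0,0)+M_t-A_t$, with $M$ a continuous martingale and $A$ increasing. The left side equals $\mathrm E_0[v(X_\tau,\tau)+A_\tau]$. On an interval where $X_t<b(t)$ we have $v=0$. There $M$ has finite variation and so is constant, which gives $dA_t=|g|\,dt$. ∎

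**Lemma 2.5.** *For each $c>0$ there is a prior $\lambda_c$ on $[-c,c]$ with $r(\lambda_c)=r_c$. Its threshold satisfies $b(0)<0$, and $L(\tau_b,w)\le r_c$ on $[-c,c]$, with equality on the support of $\lambda_c$.*

*Proof.* The loss functions are continuous and, by randomization, form a convex set. The distributions on $[-c,c]$ form a compact convex set. The minimax theorem therefore gives $\lambda_c$ with $r(\lambda_c)=r_c$. Lemma 2.2 gives $F(-c)\ge e^{-2c}F(c)$, so $r_c>0$ and $\lambda_c$ charges both half-lines.

Take rules $\tau_n$ whose maximal losses tend to $r_c$. Then $\mathrm E_0J(\tau_n)\to0$. Almost surely $J$ is continuous and vanishes only at $\tau_b$, because a Wiener path crosses a locally Lipschitz curve as soon as it touches it. Thus $\tau_n\to\tau_b$ in probability, and $L(\tau_b,w)\le r_c$. The average loss is $r_c$, so equality holds on the support.

Finally, the rule $\tau=0$ has maximal loss $c$, while $\tau=1/2$ has maximal loss $c/2$. Hence $b(0)<0$. ∎

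For $B\ge8$, call a prior *$B$-regular* if:

- it is supported on $(-\infty,B]$, and $g'_x\ge1/B$ everywhere;
- $|b|\le B$ on $[0,1]$, and $b\le-1/B$ on $[0,1/B]$;
- $b$ is $B$-Lipschitz on $[1/8,1/2]$.

By Lemma 2.3, every prior with $b(0)<0$ is $B$-regular for some $B$, and $B$-regularity implies

$$b(t+h)-b(t)\le Bh/\sqrt{1-t}. \tag{2.3}$$

**Lemma 2.6.** *For a $B$-regular prior, $t\le1/2$ and $d\ge0$,*

$$g(b(t)-d,t)\le-\gamma,\qquad v(b(t)+d,t)\ge\gamma\min(d,1)^2,$$

*where $\gamma$ depends only on $B$.*

*Proof.* By (2.2), $g\ge1$ for $x\ge2B+1$. The first inequality follows from (2.1) with $x=b(t)$ and $s=1/4$.

For $d\le1$, apply at $b(t)+d$ the rule $\tau$ that is optimal at $b(t)+d/2$. This gives $v\ge d\,\mathrm E\tau/(2B)$. By (2.3), $\tau\ge1/4$ if $d/2+W_s-2Bs$ stays positive for $s\le1/4$. The first-passage density shows that this event has probability at least $\gamma d$. ∎

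## 3. Choice of Batch Sizes. Upper Estimate

Let $\varphi(\xi)=\mathrm{Ai}(\xi-\alpha)$. We use the following classical facts [13, §10.4]: $\varphi''=(\xi-\alpha)\varphi$, $\varphi(0)=0$, $\varphi'>0$ on $[0,1]$, $\varphi'<0$ on $[\alpha,\infty)$, and $0<\varphi<0.6$ on $(0,\infty)$. Also $-\varphi'/\varphi=(\xi-\alpha)^{1/2}+O(1/\xi)$ at infinity. These imply

$$
\begin{gathered}
-(\xi^{3/2}+C)\varphi\le\xi\varphi'\le\varphi,\qquad \varphi\le Ce^{-\xi^{3/2}/2}\qquad(\xi>0),\\
\ln(1/\varphi)\le C\xi^{3/2},\qquad|\varphi^{(i)}|\le C\xi^{i/2}\varphi\qquad(\xi\ge1/2,\ i\le4).
\end{gathered}\tag{3.1}
$$

We also need, for $\nu\ge1$,

$$\int_0^{d^2/\nu}\Phi(-d/\sqrt s)\,ds=d^2\int_\nu^\infty\Phi(-\sqrt x)\,x^{-2}dx\asymp d^2\nu^{-5/2}e^{-\nu/2}. \tag{3.2}$$

The number of remaining batches will be encoded by a large parameter $\ell$. Put

$$\beta=\Big(\frac3{4\ell}\Big)^{1/3},\qquad\delta_A(\ell)=\frac{1+4\alpha\beta^2}{4\ell}+\frac A{\ell^2},\qquad G(\ell)=2\ell^2-3\cdot6^{2/3}\alpha\,\ell^{4/3}.$$

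**Lemma 3.1.** *Fix a real $A$ and a sufficiently large $\ell_0$, and let $\ell_{k+1}=\ell_k+\delta_A(\ell_k)$. Then, for $k\ge1$,*

$$G(\ell_k)=k+O(\sqrt k),\qquad \ell_k^{-5/6}e^{-\ell_k/2}\asymp Q(k).$$

*Proof.* The increments of $\ell_k^2$ tend to $1/2$, so $\ell_k\asymp\sqrt k$. Since $G'=4\ell(1-4\alpha\beta^2)$, we have $G(\ell_{k+1})-G(\ell_k)=1+O(1/\ell_k)$. Summing and inverting gives $\ell_k=(k/2)^{1/2}+\frac34\,6^{2/3}\alpha(k/2)^{1/6}+O(1)$. ∎

Let $\|f\|_y$ be the maximum of $|f|,\dots,|f^{(4)}|$ on $[y-1,y+1]$, and let $Z$ be standard normal.

**Lemma 3.2.** *Let $\psi(z)=\sqrt z f(y)$ with $y=-\ln z$. For $0\le\eta\le1$ and $|p|,|q|\le1/10$,*

$$
\begin{aligned}
&\mathrm E\big[\psi\big(z(1+q)(1+p+\sqrt\eta Z)\big);\ \sqrt\eta\,|Z|\le\tfrac14\big]\\
&\qquad=\sqrt z\Big\{f+\frac\eta2\Big(f''-\frac f4\Big)+O\big((|p|+|q|+\eta^2)\|f\|_y\big)\Big\}.
\end{aligned}
$$

*Proof.* Replacing $p$ and $q$ by zero costs $O(\sqrt z\,(|p|+|q|)\|f\|_y)$. Now expand $\sqrt s f(y-\ln s)$ at $s=1$ with a remainder of fourth order. Its second derivative there is $f''-f/4$. The odd truncated moments vanish, and truncation changes the even ones by $O(\eta^2)$. ∎

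In the rest of this section, for $y=-\ln z\ge-1$, put

$$\chi=\beta^{-2}\ln(1+\beta^2y)+7-e^{-y/2},\qquad\xi=\beta\chi,\qquad f(y)=\varphi(\xi)+1/\ell .$$

Let $\psi_\ell(z)=\sqrt zf(y)$ on $(0,e]$. Extend it by zero to the left and by a constant to the right. For all $z>0$ define

$$\nu=\ell-3\min(y^+,\sqrt\ell)-2\ln f(y^+). \tag{3.3}$$

Then $\ell-3\sqrt\ell\le\nu\le\ell+2\ln\ell$.

**Lemma 3.3.** *For large $\ell$, the function $\psi_\ell$ is nondecreasing and concave on $[0,\infty)$, $\psi_\ell\le C\beta$, and $\ell^2\psi_\ell$ is nondecreasing in $\ell$. For $y\ge0$ we have $\|f\|_y\le Cf$ and*

$$f''-\frac f4\le-\Big(\frac\nu{4\ell}+\alpha\beta^2+\frac z{35}-\frac C\ell\Big)f. \tag{3.4}$$

*Proof.* The derivatives of $\chi$ are bounded. If $y\ge\sqrt\ell$, then $\xi\ge\ell^{1/6}/2$. So $f\sim1/\ell$ and the derivatives of $f$ are $O(\ell^{-3})$, which gives the last two claims.

Let $0\le y\le\sqrt\ell$. Then $\beta\xi^{1/2}\le1$, and $f\ge\gamma\beta$ when $\xi\le\alpha$. So (3.1) gives $\|f\|_y\le Cf$. With $p=(1+\beta^2y)^{-2}$,

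$$f''=\beta^2p(\xi-\alpha)\varphi-\beta^3p\varphi'+\sqrt z\,\big[O(\beta^2(1+\xi)f)-\beta\varphi'/4\big].$$

In the first term, replacing $\varphi$ by $f$ costs at most $Cf/\ell$. We have $1-p\ge\beta\xi$ for $\xi\ge\alpha$, and $1-p\le C\beta$ otherwise. Hence the first term is at most

$$(\beta^3y-\alpha\beta^2-\beta^3\xi^2/2+C/\ell)f.$$

The second term is at most $-\gamma f/(\ell\xi)$ for $\xi\le1/2$, and at most $C\xi^{1/2}f/\ell$ otherwise. Since $\ln(1/f)\le C(1+\xi^{3/2})+\ln^+(1/\xi)$, the first two terms together are at most

$$\Big(\beta^3y-\alpha\beta^2+\frac{\ln f}{2\ell}+\frac C\ell\Big)f.$$

If $y\le2\ln\ell$, then $\beta\varphi'\sim f/\chi$, so the third term is at most $-\sqrt zf/(5\chi)\le-zf/35$. If $y>2\ln\ell$, both the third term and $zf$ are $O(f/\ell)$. This proves (3.4).

We have $\psi_\ell'=z^{-1/2}(f/2-f')$ and $\psi_\ell''=z^{-3/2}(f''-f/4)$. Since $\chi'<2$ and $\chi>4$, (3.1) gives $f'\le f/2$. So $\psi_\ell$ is nondecreasing and at most $\psi_\ell(e)\le C\beta$. Concavity follows from (3.4) and from $f''<0$ on $[-1,0]$.

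Finally, $|\beta\,\partial\xi/\partial\beta|\le2\xi$ everywhere, and $\partial\xi/\partial\beta>0$ for $y\le\sqrt\ell$. By (3.1), $\partial f/\partial\ell\ge-2f/\ell$. ∎

**Theorem 3.1.** *There are absolute constants $\varepsilon_*,C>0$ with the following property. Let $0<\rho_0(t)\le\varepsilon$ on $[T,1]$, let $\rho_0^2$ be 1-Lipschitz, and let $X_T>b(T)$. For every $k\ge1$ there is a rule $\tau$ with at most $k+1$ further steps such that*

$$\mathrm E_w\big(|\tau-\tau_b|\,\big|\,X_T\big)\le C\exp\Big(B+\varepsilon w^-+\int_T^1\rho_0^{-2}dt\Big)Q(k)$$

*for every $w$ satisfying*

$$\Big(w-\frac{\varepsilon_*}{\rho_0(t)}\Big)h\le b(t+h)-b(t)\le\frac{Bh}{\sqrt{1-t}},\qquad T\le t<t+h\le1. \tag{3.5}$$

*Here $\tau_b$ is counted from $T$. The rule stops before time $1$ only after the path has visited $\{x\le b(t)+\varepsilon\}$.*

*Proof.* Put $\rho^2=\min(\rho_0^2,1-t)$, $z=(x-b(t))/\rho(t)$ and $\bar z=\min(z,1)$. Take $\ell_k$ from Lemma 3.1 with a large negative $A$. At each observation the rule acts as follows.

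- If the path has already reached $b$, it stops.
- Otherwise, if the counter $k$ is positive, it makes a step of length $h=\rho^2\bar z^2/\nu$ and decreases $k$ by one. Here $\nu$ is given by (3.3) with $\ell=\ell_{k-1}$.
- If $k=0$, it stops when $z\le1$ and continues to time $1$ when $z>1$.

Let $e_k(x,t)$ be the expectation of $|\tau-\tau_b|$ from a state in which $b$ has not yet been reached. Put

$$H(t)=(1-t)\exp\int_t^1\rho_0^{-2}ds,\qquad U_\ell=\ell^{-1/2}e^{-\ell/2}H(t)\psi_\ell(z).$$

We prove by induction that

$$e_k\le C_1e^{B+\varepsilon w^-}U_{\ell_k} \tag{3.6}$$

with an absolute $C_1\ge1$. Since $\psi_\ell\le C\beta$, Lemma 3.1 then gives the theorem.

By (3.5), the distance from the threshold after time $s$ is at most $\rho z+W_s+\varepsilon_*s/\rho$. For $s\le\rho^2$, Girsanov's theorem and the Cauchy–Schwarz inequality bound the probability that it has stayed positive by $C\sqrt z(\rho^2/s)^{1/4}$. Integrating gives $e_0\le C(1-t)\sqrt{\bar z}$, which is (3.6) for $k=0$.

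Consider a step with parameter $\ell$, and put $\kappa=h/\rho^2$. Since $\rho^2$ is 1-Lipschitz, $\rho^2(t+h)\ge(1-\kappa)\rho^2(t)$ and $H(t+h)\le H(t)/(1+\kappa)$. By monotonicity and concavity, the new value $z'$ satisfies

$$H(t+h)\psi_\ell(z')\le(1-\kappa/3)H(t)\,\psi_\ell(z+\varepsilon_*\kappa+\sqrt\kappa Z).$$

For $z\le1$, apply Lemma 3.2 with $\eta=1/\nu$, $p=\varepsilon_*\eta z$ and $q=0$. For small $\varepsilon_*$, the error due to $p$ is absorbed by the term $z/35$ in (3.4). The discarded event contributes $O(\ell^{-3}\sqrt z)$, because $f\le1$. We obtain

$$\mathrm E_wU_\ell(X_{t+h},t+h)\le\Big(1-\frac{1+4\alpha\beta^2}{8\ell}+\frac C{\ell^2}\Big)U_\ell(x,t). \tag{3.7}$$

For $z>1$, Jensen's inequality gives the factor $(1-\kappa/3)(1+\varepsilon_*\kappa+\ell^{-2})\le1-1/(4\ell)$. So (3.7) holds there too.

It remains to count the delay when $b$ is reached inside the step. By (3.5) and Girsanov's theorem, the probability of reaching it within time $s$ is at most $2e^{B+\varepsilon w^-}\Phi(-\rho\bar z/\sqrt s)$. By (3.2) and (3.3), the expected delay is at most

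$$Ce^{B+\varepsilon w^-}\rho^2\bar z^2\ell^{-5/2}e^{-\nu/2}\le Ce^{B+\varepsilon w^-}\ell^{-2}U_\ell .$$

Lemma 3.3 gives $U_{\ell+\delta}\ge(1-\delta/2-C\ell^{-2})U_\ell$ for $0\le\delta\le1/\ell$. With $\delta=\delta_A(\ell)$ and $-A$ large enough, these estimates complete the induction. ∎

## 4. Lower Estimate. Close Distributions

In this section the prior is $B$-regular, constants depend only on $B$, and probabilities refer to $\mathrm P_0$. We use a new comparison function. For $1/4\le t<1/2$ put

$$\rho^2=\tfrac12-t,\qquad d=x-b(t),\qquad z=d/\rho,\qquad y=-\ln z,$$

$$\chi=y-y_0+e^{-y/2},\qquad\xi=\beta\chi,\qquad f=\varphi(\xi)-1/\ell .$$

Let $U_\ell(x,t)=\ell^{-1/2}e^{-\ell/2}\rho^2\sqrt z\,f^+$ if $0<z<1$ and $\chi>0$. Otherwise, and for $t\ge1/2$, let $U_\ell=0$. By (3.1), wherever $U_\ell>0$ and $\ell$ is large,

$$\xi^{3/2}\le3\ln\ell,\qquad y_0-1<y\le\ell^{1/3}\ln\ell. \tag{4.1}$$

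Let $I(x,t,h)$ be the expected time that the path started at $(x,t)$ spends below $b$ before time $\min(t+h,1/2)$.

**Lemma 4.1.** *One can choose $y_0,A,\ell_0$ so that the following holds. For all $\ell\ge\ell_0$, all $x$, $t\in[1/4,1/2)$ and $h\ge0$, there is $\ell'\in[\ell-\delta_A(\ell),\ell]$ with*

$$\mathrm EU_{\ell'}(x+W_h,t+h)+C\,I(x,t,h)\ge U_\ell(x,t).$$

*Proof.* Assume $U_\ell(x,t)>0$ and $h>0$. Put

$$\eta=h/d^2,\qquad\nu=\ell-3y+\xi^{3/2},\qquad a=(\nu-1/\eta)^+ .$$

For $d,s\le1$ we have $\Phi(-(d+Bs)/\sqrt s)\ge\gamma\Phi(-d/\sqrt s)$. If $0<a\le4\ln\ell$, then (3.1) and (3.2) give

$$I\ge\gamma d^2\ell^{-5/2}e^{(a-\nu)/2}\ge\gamma\ell^{-2}e^{a/2}U_\ell .$$

Since $I$ increases with $h$, we have $I\ge\gamma U_\ell$ for $a>4\ln\ell$. It therefore suffices to prove, for $a\le4\ln\ell$, that

$$\mathrm EU_{\ell'}\ge(1-a\ell^{-2})U_\ell,\qquad\text{where }\ \ell'=\ell-\eta(\nu-a)\delta_A(\ell). \tag{4.2}$$

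In this range $\eta\le2/\ell$ and $\eta(\nu-a)\le1$.

Let $S=\varphi(\xi)+\beta\mathbf 1\{\xi\le1\}$, and let $\tilde f$ be $f$ with $\ell$ replaced by $\ell'$. By (3.1) and (4.1),

$$\|\tilde f\|_y\le CS,\qquad|\tilde f-f|+|\tilde f''-f''|\le C\eta S.$$

Moreover, $\partial f/\partial\ell\le(\xi^{3/2}+C)\varphi/(3\ell)$ and $\ell-\ell'\le(1/4+o(1))\eta$. Hence

$$\tilde f-f\ge-\eta(\xi^{3/2}+C)\varphi/(8\ell).$$

The step multiplies $\rho^2$ by $1-\eta z^2$. It replaces $z$ by $z(1+q)(1+p+\sqrt\eta Z)$, where $|p|+|q|\le C\eta z$. Since $U_{\ell'}\ge0$, we may discard the event $\sqrt\eta|Z|>1/4$ and apply Lemma 3.2 to $\tilde f$. This gives

$$\mathrm EU_{\ell'}\ge\ell^{-1/2}e^{-\ell/2}\rho^2\sqrt z\,\big[(1-a\ell^{-2})f+\eta\mathcal D\big],$$

$$\mathcal D=\frac{\nu\delta_A}2f-\frac{\xi^{3/2}\varphi}{8\ell}+\frac12\Big(f''-\frac f4\Big)-C\Big(z+\frac1\ell\Big)S .$$

For $A\ge1$ and large $\ell$,

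$$\frac{\nu\delta_A}2\ge\frac18\Big(1-4\beta^3y+4\alpha\beta^2+\frac{\xi^{3/2}+3A}\ell\Big).$$

Since $\beta^2(1+\xi)\sqrt z\le z+1/\ell$, we also have

$$f''=\beta^2(\xi-\alpha)(f+1/\ell)+\tfrac14\beta\sqrt z\,\varphi'+O\big((z+1/\ell)S\big).$$

Using $\xi\ge\beta(y-y_0)$, we obtain

$$\mathcal D\ge\frac{3(A-y_0)}{8\ell}f+\frac{\beta^2(\xi-\alpha)}{2\ell}+\frac\beta8\sqrt z\,\varphi'-\frac{\ln\ell}{\ell^2}-C\Big(z+\frac1\ell\Big)S. \tag{4.3}$$

Here $C$ does not depend on $y_0$ or $A$. We choose $y_0$, then $A$, then $\ell_0$ so that the right side is nonnegative.

Let $y\le2\ln\ell$. Then $\varphi'\ge\varphi'(0)/2$ and $S\le C\beta(1+y)$. For large $y_0$, half of the third term of (4.3) exceeds $CzS$. The other negative terms are $O((f+\beta)/\ell)$. If $\chi\le1$, the other half of the third term absorbs them, because $z\ge e^{-y_0-1}$. If $\chi>1$, then $\beta\le Cf$, and the first term absorbs them.

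Let $y>2\ln\ell$. Then the last three terms of (4.3) are $O(f/\ell+\ell^{-2}\ln\ell)$. If $\xi\ge\alpha+1$, the first two terms absorb them. If $\xi<\alpha+1$, then $f\ge\gamma\beta$, and the first term absorbs all the others. This proves (4.2). ∎

**Theorem 4.1.** *There is $\gamma_B>0$ with the following properties. If $\tau\in\mathcal T_K$, $0\le i<K$ and $\mathrm P_0(t_i>1/4)\le\gamma_B$, then*

$$\int L(\tau,w)\,d\lambda-r(\lambda)\ge\gamma_BQ(K-i).$$

*If $\tau$ takes values in $N^{-1}\mathbb Z$ and $N$ is large, the left side is at least $\gamma_B/N$.*

*Proof.* Consider the nonnegative supermartingale

$$Y_n=\mathrm E_0\Big[v(X_\tau,\tau)+\int_{t_n}^\tau|g|\,\mathbf 1\{X_s<b(s)\}\,ds\ \Big|\ \mathcal F_{t_n}\Big].$$

By Lemma 2.4 it suffices to bound $\mathrm E_0Y_0=\mathrm E_0J(\tau)$ from below.

Take $\ell_k$ from Lemma 3.1 with the constants of Lemma 4.1, and let $V_k=\sup_{\ell\ge\ell_k}U_\ell$. By (4.1) and Lemma 2.6, $v\ge\gamma V_0$. If $\ell\ge\ell_{k+1}$, then $\ell-\delta_A(\ell)\ge\ell_k$. Each step length is known at the start of the step, so Lemmas 2.6 and 4.1 give, by backward induction,

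$$Y_n\ge\gamma V_{K-n}(X_{t_n},t_n)\qquad\text{on }\{t_n\ge1/4\}. \tag{4.4}$$

Let $\mathcal A$ be the event that $\gamma\le X_t-b(t)\le C$ on $[0,3/8]$ and $1\le\chi\le3$ on $[1/4,3/8]$. By regularity, $\mathcal A$ contains a tube around a Lipschitz curve starting at zero. The width and the Lipschitz constant depend only on $B$. The Cameron–Martin formula gives $\mathrm P_0(\mathcal A)\ge p$ for some $p=p(B)>0$.

On $\mathcal A\cap\{t_i\le1/4\}$, let $n\ge i$ be the last index with $t_n\le3/8$. There are three cases.

- If $t_n\ge1/4$, use (4.4) with $\ell=\ell_{K-i}$. Since $f\ge\gamma\beta$, Lemma 3.1 gives $Y_n\ge\gamma Q(K-i)$.
- If $t_n<1/4$ and $n=K$, then $Y_n=v\ge\gamma$.
- Otherwise the next step covers $[1/4,3/8]$ and starts at bounded distance from $b$. Its expected time below $b$ is at least $\gamma$, so $Y_n\ge\gamma$.

Take $\gamma_B\le p/2$. The maximal inequality for nonnegative supermartingales now gives the first claim.

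For the second, let $h=1/N$, and let $T$ be the first time at which $X_t-b(t)=\sqrt h$. Following the tube up to time $1/4$ and then falling below $-B$ shows that $\mathrm P_0(1/4\le T\le3/8)\ge\gamma$. Let $t'=\lceil NT\rceil/N$. By Brownian scaling and the Lipschitz condition, with conditional probability at least $\gamma$ we have $X-b\ge\sqrt h/2$ on $[T,t']$ and $X<b$ on $[t'+h/2,t'+h]$. On this event, Lemma 2.6 gives $J\ge\gamma h$ at every grid point. ∎

**Theorem 4.2.** *For every $c>0$, estimate (1.2) holds for all sufficiently large $N$ and $K$, with constants depending only on $c$. For any prior $\lambda$ with $b(0)<0$, the same estimate holds for the scaled $K$-batch Bayesian risk, with $r(\lambda)$ in place of $r_c$ and constants depending on $\lambda$.*

*Proof.* For the lower estimate, apply Theorem 4.1 to $\lambda_c$ with $i=0$, and use Lemma 2.1.

For the upper estimate, apply Theorem 3.1 with $T=0$, $k=K-2$ and $\rho_0\equiv\varepsilon=\varepsilon_*/(2c)$. By Lemma 2.3, condition (3.5) holds for $|w|\le c$. By Lemma 2.5,

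$$L(\tau,w)\le L(\tau_b,w)+c\,\mathrm E_w|\tau-\tau_b|\le r_c+CQ(K).$$

Lemma 2.1 adds at most $c/N$. The Bayesian statement follows in the same way, with $\lambda$ in place of $\lambda_c$. ∎

## 5. Fixed Set of Parameters

The set $\Theta$ corresponds to $c_N=m_0N^{1/2}$, so we need estimates that are uniform in $c$. Fix a choice of the priors $\lambda_c$ and put $\theta=r_1/16$. All constants in this section are absolute.

**Lemma 5.1.** *There is $B$ such that, for all large $c$, the prior $\lambda_c$ is $B$-regular and $r-r_c\le Be^{-\theta c}$. For every $h>0$ there are arbitrarily large $c$ for which $-b'(t)\le Bt^{-3/4}$ almost everywhere on $[h,1]$.*

*Proof.* Write $\lambda=\lambda_c$.

*Step 1: the negative tail.* Let $\tau^u$ be the earlier of $\tau_b$ and the time of reaching the line $-\theta-ut/2$. Its loss is at most $2\theta$ for $w\le-u$. It is no worse than $\tau_b$ for $w\le0$. For $w>0$ it is worse by at most $we^{-2\theta w-\theta u}$. Since $\tau_b$ is Bayesian and has loss $r_c$ on the support,

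$$\lambda(w\le-u)\le Ce^{-\theta u}. \tag{5.1}$$

*Step 2: mass at moderate values.* The rule $\tau=1$ shows that $\int w^-d\lambda\ge r_1$. With (5.1), this gives $\lambda[-C,-\gamma]\ge\gamma$.

Now consider stopping at time $1/u$ if $X_{1/u}<1/2$, and at time $1$ otherwise. The loss is at most $|w|(1/u+e^{-u/8})$ for $w<0$, and at most $we^{-w/8}$ for $w\ge u$. For a large fixed $u$ it follows that $\int_0^uw\,d\lambda\ge r_1/2$, so $\lambda[\gamma,C]\ge\gamma$.

Consequently $g'_x\ge\gamma$ everywhere. Since $g(0,t)\ge-C$, (2.2) gives $b\le C$.

*Step 3: the slope of the threshold.* For $u\ge0$, at almost every $t$ with $|b(t)|\le C$,

$$-b'(t)\le\frac u2+C\int_{w<-u}|w|^3\,d\mu_{b(t),t}. \tag{5.2}$$

To prove this, let $a$ exceed the right side, and put $\mu_s=\mu_{b(t)-as,\,t+s}$. Let $F$ be the mean duration of the optimal rule started at $(b(t)-as_0,t+s_0)$. This is a threshold rule, so $F$ is nondecreasing. Also $F(w)\ge F(0)e^{-|w|}$. Hence

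$$
\begin{aligned}
\frac d{ds}\int wF\,d\mu_s&=-\int w^2\Big(a+\frac w2\Big)F\,d\mu_s\\
&\le-F(0)\Big[\Big(a-\frac u2\Big)\int w^2e^{-|w|}d\mu_s-\frac12\int_{w<-u}|w|^3d\mu_s\Big].
\end{aligned}
$$

By Step 2, the first integral in the bracket is bounded below. So the bracket is positive on $[0,s_0]$ for small $s_0$. Thus $v(b(t)-as_0,t+s_0)\le v(b(t),t)=0$, which proves (5.2).

*Step 4: regularity.* By (5.1) and (5.2), $b'\ge-C$ wherever $b\ge-\theta/2$. Let $\omega$ be a small constant and $c\ge1/\omega$. If $b\ge-\omega$ somewhere on $[0,\omega^2]$, then $b(\omega^2)\ge-2\omega$, and so

$$L(\tau_b,1/\omega)\ge\omega^{-1}(1-\omega^2)\Phi(-3)>1.$$

This contradicts Lemma 2.5. Hence $b<-\omega$ on $[0,\omega^2]$, and $b(t)\le-\omega+Ct$ on $[0,1]$.

It follows that $L(\tau_b,w)\le we^{-2\omega(w-C)}\le r_1/2$ for all $w$ above an absolute constant $c_1$. So $\lambda$ is supported on $(-\infty,c_1]$. Then $g(0,t)\le c_1$, and (2.2) gives $b\ge-C$. Inequality (5.2) now bounds $-b'$ on every interval separated from zero. Together with Lemma 2.3, this proves regularity.

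The rule $\tau^c$ of Step 1 has loss at most $r_c+Ce^{-\theta c}$ on the whole line. This proves the bound on $r-r_c$.

*Step 5: small times.* Let $-M$ be the left end of the support. If $M$ stays bounded along a sequence $c\to\infty$, the last claim follows from Lemma 2.3. Otherwise we may take $M$ as large as we wish, given $h$. By Step 4 it remains to consider $h\le t\le t_*$, where $t_*$ is a small constant.

Let $\tau(u)$ be $\tau_b$ evaluated on the path $W_s-us$. For $1\le u\le M$ we have $\mathrm E\tau(u)\le1/u$. Wald's identity gives

$$L(\tau_b,-u)=-\mathrm E\,b(\tau(u))+O(1/u),$$

where the error comes from paths that survive to time $1$. The function $\tilde b(s)=b(s)+\sqrt{1-s}-c_1s/2$ is nonincreasing by Lemma 2.3. Since $L(\tau_b,-u)\le L(\tau_b,-M)$,

$$\mathrm E\big[\tilde b(\tau(M))-\tilde b(\tau(u))\big]\le C/u,$$

and the integrand is nonnegative. Take $u=\omega/(2t)$. With probability at least $1/2$, both $\tau(M)\le t/2$ and $\tau(u)\ge t$. Therefore $b(t/2)-b(t)\le Ct$.

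Put $x=b(t/2)+\sqrt t$, and let $F$ correspond to the optimal rule started at $(x,t/2)$. For $w\le-1$, (2.3) gives $F(w)\ge\gamma\min(t,\sqrt t/|w|)$, so $|w|F(w)\ge\gamma t$. The integral $\int wF\,d\mu_{x,t/2}$ is nonnegative, and positive $w$ contribute at most $C$ to it. Hence $\mu_{x,t/2}(w\le-1)\le C/t$.

For $w<0$, the density of $\mu_{b(t),t}$ with respect to $\mu_{x,t/2}$ is at most $e^{C|w|\sqrt t-w^2t/4}\le Ce^{-w^2t/8}$. So the integral in (5.2) is bounded for $u=t^{-3/4}$. ∎

**Lemma 5.2.** *There is $a>0$ such that the following holds. If $\tau\in\mathcal T_K$ has loss at most $2$ on $[-c,c]$, $i\le K$ and $a2^i\le\ln c$, then $\mathrm P_0(t_i>1/4)\le\gamma_B$.*

*Proof.* Let $c^{-2}\le s\le1$. The event $\{t_n\le s,\ t_{n+1}>s'\}$ belongs to $\mathcal F_s$. Under $w=-s^{-1/2}$ it has probability at most $2\sqrt s/s'$, by Markov's inequality. By the Cauchy–Schwarz inequality, its $\mathrm P_0$-probability is at most $(2e\sqrt s/s')^{1/2}$.

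Put $s_n=a^216^ne^{-a2^n}$. For large $a$ we have $1/c\le s_n\le1/4$ for $n\le i$, and $\sqrt{s_{n+1}}/s_n=4^{1-n}/a$. If $t_i>s_0$, then $t_{i-n-1}\le s_{n+1}$ and $t_{i-n}>s_n$ for some $n<i$. The sum of the probabilities of these events is at most $10a^{-1/2}$. ∎

**Theorem 5.1.** *Estimate (1.3) holds with absolute constants for $N\ge N_0(m_0)$ and $j=K-\log_2\ln N\ge j_0$, where $j_0$ is absolute.*

*Proof.* For the lower estimate, it suffices to consider strategies with scaled maximal loss at most $2$. Apply Theorem 4.1 to $\lambda_{c_N}$, with $i=\log_2\ln N-O(1)$ given by Lemma 5.2. The scaled risk exceeds $r_{c_N}$ by at least $\gamma(Q(j)+1/N)$. By Lemma 5.1, $r-r_{c_N}=o(1/N)$.

For the upper estimate we construct a basic rule, and then correct it for large negative $w$.

*The basic rule.* Choose $w_1\ge2B^2$ such that $we^{-(w-2B^2)/B}\le r_1$ for $w\ge w_1$. For large $k$ put

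$$\varepsilon=\min\Big(\frac{\varepsilon_*}{w_1+B},\frac1{2B},\frac\theta{48}\Big),\qquad h=\frac{\varepsilon^2}{2\sqrt k}.$$

Take $c\ge c_N$ from the last claim of Lemma 5.1, and let $b$ be the threshold of $\lambda_c$.

Observe the process at the multiples of $h$ in $(0,1/B]$. Let $T$ be the first of them with $X_T\le-1/(2B)$, or the last one if there is none. If $b$ has been reached by time $T$, stop. Otherwise apply Theorem 3.1 with $\rho_0(t)=\varepsilon t^{3/4}$. Condition (3.5) holds for all $w\le w_1$.

Let $w\le w_1$ and $u=w^-$. To reach $b$ by time $T$, the path must fall by $1/(2B)$ within one grid interval. The exponential martingale with parameter $\varepsilon/h$ bounds the probability of this by

$$h^{-1}e^{\varepsilon u-\sqrt k}\le CQ(k)e^{\varepsilon u}.$$

For $t<\min(1/(2B),1/(4Bu))$ we have $\mathrm P_w(T\le t)\le e^{-1/(32B^2t)}$. Therefore

$$\mathrm E_w\exp\int_T^1\rho_0^{-2}dt\le\mathrm E_w\exp(2\varepsilon^{-2}T^{-1/2})\le Ce^{C\sqrt u}\le Ce^{\varepsilon u}.$$

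Thus $\mathrm E_w|\tau-\tau_b|\le CQ(k)e^{2\varepsilon u}$.

By regularity, stopping before time $1$ requires reaching the line $-1/(2B)+2B^2t$. So for $w\ge w_1$ the loss is at most $r_1$. Including the rounding of Lemma 2.1, the scaled loss on $[-c_N,c_N]$ is at most

$$r+\mathcal Ee^{3\varepsilon w^-},\qquad\mathcal E=C(Q(k)+1/N). \tag{5.3}$$

*The correction.* A *check* $(s,a)$ stops the process at time $s$ if $X_s\le-a$. For $w>0$ it raises the loss by at most $a^{-1}e^{-a^2/(2s)}$. For $w=-u<0$ it does not raise the loss. If $us\ge2a$, it makes the loss, including rounding, at most

$$us+ue^{-a^2/(2s)}+u/N. \tag{5.4}$$

Note that $u/N\le m_0N^{-1/2}$. We add two families of checks.

First, for each $s=2^{-n}\in[\theta/(2k^3),1]$, use the check $(s,\theta)$ independently with probability

$$p_s=\min\big(1,\ 2r_1^{-1}\mathcal Ee^{\theta^2/(4s)}\big).$$

For $w>0$ the total cost is at most $C\mathcal E$. Let $u_*\le u\le4k^3$, where $u_*$ is a large constant, and choose $s$ with $2\theta\le us<4\theta$. If this check is used, (5.4) is at most $r_1/2$. If it is not, (5.3) is at most $r+\mathcal Ee^{\theta^2/(4s)}$. By the choice of $p_s$, the average is at most $r$. For $u\le u_*$, (5.3) is already at most $r+C\mathcal E$.

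Second, for $i\ge0$ put

$$q_i=k2^i,\qquad s_i=q_i^{-4}e^{-2^i},\qquad a_i=q_i\sqrt{s_i},\qquad u_i=2a_i/s_i=2q_i^3e^{2^{i-1}}.$$

Use every check $(s_i,a_i)$ with $u_i\le c_N$. There are at most $\log_2\ln c_N+2$ of them, and for $w>0$ their total cost is at most $e^{-k}$. We have $u_0\le4k^3$. For $u_i\le u\le u_{i+1}$, expression (5.4) is at most

$$16/q_i+16q_i^3e^{2^i-q_i^2/2}+u/N\le r_1/2 .$$

The resulting strategy has scaled loss at most $r+C\mathcal E$ on $\Theta$. The checks are made at fixed times, so it uses at most $k+C\sqrt k+\log_2\ln N$ batches. Take $k=\lfloor j-C\sqrt j\rfloor$ and note that $Q(k)\asymp Q(j)$. ∎

## 6. Comparison with One-by-One Processing

Taking $K=N$ in Theorems 4.2 and 5.1 gives

$$R^M_N(\Theta_N)-r_cN^{1/2}\asymp N^{-1/2},\qquad R^M_N(\Theta)-rN^{1/2}\asymp N^{-1/2}. \tag{6.1}$$

**Corollary 6.1.** *As $N\to\infty$, $R^M_{N,K}(\Theta)/R^M_N(\Theta)\to1$ if and only if $K-\log_2\ln N\to\infty$.*

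*Proof.* This follows from (1.3), (6.1) and the monotonicity of the risk in $K$. ∎

**Corollary 6.2.** *Fix $\Delta>0$. For either set of parameters, the smallest $K$ with $R^M_{N,K}\le R^M_N+\Delta$ is*

$$2\ln^2N-3\cdot6^{2/3}\alpha\,(\ln N)^{4/3}-\tfrac{20}3\ln N\,\ln\ln N+O(\ln N).$$

*Proof.* Let $k$ be the integer part of the argument of $Q$ in (1.2) or (1.3) at this $K$. By (6.1), $Q(k)\asymp N^{-1/2}$. Lemma 3.1 then gives $\ell_k=\ln N-\frac53\ln\ln N+O(1)$ and $k=G(\ell_k)+O(\ell_k)$. ∎

**Remark 6.1.** Processing by $K$ equal batches, with one method per batch, is the one-by-one problem with horizon $K$ [1, Corollary 2.1]. By (6.1), its scaled excess risk on $\Theta_N$ has order $1/K$. The accuracy of Corollary 6.2 therefore requires a number of equal batches of order $N^{1/2}$.

## 7. Discussion

Estimate (1.3) separates three effects. The first $\log_2\ln N$ batches protect against a very poor second method. The remaining batches locate the moment at which the cumulative income reaches the threshold, and $Q$ measures the error in doing so. The term $1/N$ appears because an item cannot be divided.

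The strategy that attains the estimate is explicit once the threshold is known. Its batches shrink in proportion to the squared distance from the threshold, with the coefficient given by (3.3). The proofs make no assumption on the form of the worst-case prior.

The results are asymptotic. The second term in the exponent of $Q(k)$ exceeds the first until $k$ is about $390$, so a small number of batches should still be optimized numerically. We have not shown that the ratios in (1.2) and (1.3) converge, and we have not treated non-Gaussian incomes.
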